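# Quantum generative models without classical surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardness theorems for quantum sampling exclude a classical algorithm that reads a circuit and imitates it. They do not exclude a classical generator fitted to that one circuit, which is the relevant competitor in generative modeling. In this work, we show that the usual conjectures also exclude such surrogates, for random circuits and for both standard IQP ensembles. For cubic IQP circuits the result is sharp. For infinitely many sizes and almost every circuit, no polynomial-size generator improves on the uniform distribution, however it was trained, and no polynomial-size classical discriminator tells the output from noise. This also determines how many hidden qubits are compatible with sampling hardness. Finally, with no average-case conjecture, we show that if every quantum circuit has a classical surrogate, then $\mathsf{BQP}\subseteq\mathsf{AM}\cap\mathsf{coAM}$.

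## I. Introduction

Quantum generative models are usually motivated by the hardness of sampling from instantaneous quantum polynomial (IQP) circuits [2], random quantum circuits (RQC) [3] or linear optics [4]. Herbst, Brandić and Pérez-Salinas [1] examined what this hardness is worth in quantum machine learning (QML), and found a trade-off. For anticoncentrated models, the common loss functions concentrate. Sparse models avoid this, but they have classical surrogates, since a lookup table reproduces them. The table may be hard to compute from the circuit, yet it is easy to obtain from data.

The same possibility threatens anticoncentrated models. A random circuit could have a small classical generator that no efficient algorithm derives from its description, but that training discovers. Sampling would then be hard while a classical model still matched the quantum one.

Kurkin, Molteni and Dunjko [5] point out that the known theorems leave this open. They avoid the problem by changing the target to the joint distribution of a random circuit and its outcome, so that one generator must serve all circuits. Huang et al. [6] use joint distributions for exact sampling, and Gao and Duan [7] use a specially built state with its own conjecture. For individual random circuits there is numerical evidence [8], and there are lower bounds for statistical queries [9] and for certification from samples [10]. None of these excludes a small generator for a typical circuit.

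In this work, we exclude such generators under the original conjectures. We show that if surrogates exist, then the polynomial hierarchy ($\mathsf{PH}$) can guess the wave function and check its guess, in the manner of the Karp–Lipton theorem [11]. Checking guessed *amplitudes* gate by gate is due to Aaronson [12]. However, a surrogate supplies no phases, and constant errors cannot be accumulated over many gates. We remove the first obstacle for all three ensembles and the second for cubic IQP circuits.

The paper is organized as follows. Section II fixes the models and assumptions. Section III states the results for random circuits. Section IV connects surrogates to verification, and Section V discusses implications for QML. We conclude in Section VI. All proofs are in the appendices.

## II. Background

### A. Classical surrogates

An $n$-qubit circuit $C$ defines $p_C(x)=|\langle x|C|0\rangle|^2$. We write $N=2^n$, $u$ for the uniform distribution, and $d_{\rm TV}$ for total variation distance.

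**Definition 1 (Surrogate).** A *generator* is a Boolean circuit fed with uniform bits. It is a *$\delta$-surrogate* of $C$ if its output distribution $q$ satisfies $d_{\rm TV}(p_C,q)\le\delta$.

The generator may depend on $C$ in any way. The definition therefore covers every classical architecture, with unlimited data and training time.

### B. Sampling hardness

An IQP circuit with phase polynomial $f(z)=\sum_{S\neq\emptyset}a_S\prod_{i\in S}z_i$, where $a_S\in\mathbb R/\mathbb Z$, has amplitudes and probabilities
$$\psi_f(x)=2^{-n}\sum_{z\in\{0,1\}^n}e^{2\pi i f(z)}(-1)^{x\cdot z},\qquad p_f=|\psi_f|^2 .$$

**Definition 2 (Three ensembles).**

1. *RQC.* Fix an efficiently computable sequence of $T=\mathrm{poly}(n)$ pairs of qubits that covers all qubits. Apply independent Haar-random gates to these pairs.
2. *Ising IQP.* The polynomial $f$ has degree two, with independent uniform coefficients. Either $a_{ij}\in\frac14\mathbb Z/\mathbb Z$ and $a_i\in\frac18\mathbb Z/\mathbb Z$, as in [2], or all range over $\mathbb R/\mathbb Z$, as in [1].
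3. *Cubic IQP.* The polynomial $f$ has degree three, with independent uniform coefficients in $\{0,\frac12\}$.

**Definition 3 (Standard assumptions).** The *estimation problem* of an ensemble takes a random $C$ and $1/\delta$ in unary. It asks for $p_C(0)$ to within $\delta2^{-n}$, with probability at least $1-\delta$. The *standard assumptions* are that this problem is $\#\mathsf P$-hard under randomized reductions and that $\mathsf{PH}$ does not collapse.

For RQC this is the usual conjecture [3]. For the discrete Ising ensemble and the cubic ensemble, the hardness follows from Conjectures 2 and 3 of [2]. Those concern relative error $1/4+o(1)$ on a $1/24$ fraction of instances, and $p_C(0)\ge2^{-n-1}$ holds on at least a $1/12$ fraction [2].

## III. Absence of classical surrogates

Table I summarizes the results.

| Target | Assumption | Polynomial-size surrogate |
|---|---|---|
| Polynomial support | none | exists [1] |
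| RQC, Ising IQP | standard | not at all inverse-polynomial errors (Thm. 1) |
| Cubic IQP | standard | none better than uniform (Thm. 2) |
| Cubic IQP with $m=O(\log n)$ hidden qubits | standard | best error $\Theta(2^{-m/2})$ (Cor. 1) |
| Worst-case circuits | $\mathsf{BQP}\not\subseteq\mathsf{AM}$ | not at all inverse-polynomial errors (Thm. 3) |

*Table I. Existence of surrogates that may depend arbitrarily on the target.*

### A. From probabilities to wave functions

An *NP-circuit* is a Boolean circuit with SAT-oracle gates. It *computes* a vector if it maps $x$ to the entry at $x$.

**Definition 4 (Local sequence).** Let $\psi_0=|0^n\rangle$ and $\psi_t=U_t\psi_{t-1}$ for $1\le t\le T$. For each $t$, let $K_t$ be a set of at most two qubits. A *block* is a maximal set of strings that agree outside $K_t$. The sequence is *local* if each unitary $U_t$ is block diagonal, with efficiently computable blocks. Its *coherences* are the matrices
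$$\rho_t(B)=vv^\dagger,\qquad v=\psi_{t-1}|_B .$$
An approximation $\tilde\rho_t$ has *error* $\sum_B\|\tilde\rho_t(B)-\rho_t(B)\|_F$.

Coherences can be read from output probabilities, but at each step they leave exponentially many phases undetermined. These phases can be recovered at polynomial cost.

**Proposition 1 (Recovery of phases).** Suppose that NP-circuits of size $s$ compute the coherences of every step with error at most $\delta$. Then each $\psi_t$ is within Euclidean distance $9T\sqrt\delta$ of a vector computed by an NP-circuit of size $\mathrm{poly}(s,n,T,1/\delta)$.

The proof follows one random trajectory of bitstrings backwards in time and multiplies the phase increments along it. The trajectory reverses the gate-by-gate sampler of Bravyi, Gosset and Liu [13]. It never branches, and the error grows linearly in $T$. No anticoncentration is needed.

The next statement adapts Aaronson's argument [12].

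**Proposition 2 (Guessing and checking).** Suppose that each $\psi_t$ is within $\epsilon$ of a vector computed by an NP-circuit of size $S$. Given the $U_t$, $S$ and $\epsilon$, an algorithm with a $\Sigma_4^{\mathsf P}$ oracle finds an NP-circuit computing a vector within $3T\epsilon$ of $\psi_T$, in time $\mathrm{poly}(S,n,T,1/\epsilon)$.

Both propositions are proved in Appendix B.

### B. Random circuits

**Definition 5.** An ensemble *admits surrogates* if, for all $n$ and $\delta$, a random circuit has a $\delta$-surrogate of size $\mathrm{poly}(n/\delta)$ with probability at least $1-\delta$. It has *succinct probabilities* if, for all $n$ and $\delta$, there are NP-circuits $P_C$ of size $\mathrm{poly}(n/\delta)$, one for each $C$, such that
$$\mathbb E_C\sum_x|P_C(x)-p_C(x)|\le\delta .$$
For RQC, each condition is required for the first $t$ gates, for every $t\le T$.

**Theorem 1 (Hardness survives data).** If one of the three ensembles admits surrogates, or merely has succinct probabilities, then its estimation problem is solvable in randomized polynomial time with a $\Sigma_4^{\mathsf P}$ oracle. Under its standard assumptions, the ensemble therefore has neither property.

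The proof, in Appendix C, prepares the output state by a local sequence. Every coherence of this sequence is a linear combination of output probabilities of other *typical* circuits.

### C. The best surrogate of a cubic IQP circuit

Theorem 1 excludes accurate surrogates. For cubic circuits, any noticeable correlation with the output is already excluded. A *test* is an NP-circuit with values in $[-1,1]$.

**Theorem 2 (Uniform noise is optimal).** Make the standard assumptions for cubic IQP. There is an infinite set $I$ of sizes and, for each $n\in I$, a set $\mathcal F_n$ containing all but an $n^{-\omega(1)}$ fraction of the circuits, with the following properties. They hold for every polynomial bound on the sizes of $D$, $q$ and $\Phi$, uniformly in $f\in\mathcal F_n$, as $n\to\infty$ in $I$.

(a) Every test $D$ satisfies $|\mathbb E_{p_f}D-\mathbb E_uD|\le n^{-\omega(1)}$. The same holds for tests that receive polynomially many independent samples.

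(b) Every generator $q$ satisfies
$$d_{\rm TV}(p_f,q)\ge\sqrt{\frac{2}{\pi e}}-o(1),\qquad \mathbb E_{x\sim p_f}\log_2\frac1{q(x)}\ge n-n^{-\omega(1)} .$$
The uniform distribution attains both bounds.

(c) Every randomized classical post-processing circuit $\Phi$ and every generator $q$ satisfy
$$d_{\rm TV}(\Phi(p_f),q)\ge\tfrac12\,d_{\rm TV}(\Phi(p_f),\Phi(u))-n^{-\omega(1)} .$$

Here $D$, $q$ and $\Phi$ may depend arbitrarily on $f$. The constant in (b) is about $0.484$. For comparison, [2] excludes $\ell_1$ error $1/192$ for a single algorithm, and [5] excludes error $1/2000$ for the joint distribution.

The proof, in Appendix D, is a hardness amplification. We collect the tests for all $f$ into one function on the space of cubic polynomials. A Fourier filter then extracts $p_f$ from this function, while consulting the tests of only polynomially many other circuits. This gives succinct probabilities, which Theorem 1 forbids.

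## IV. Verification

The previous results use the average-case conjectures of quantum sampling. For general circuits, a worst-case assumption about decision problems is enough.

**Theorem 3 (Surrogates imply classical verification).** Suppose that every quantum circuit $C$ has a $\delta$-surrogate of size $\mathrm{poly}(|C|/\delta)$ for every $\delta$. Then $\mathsf{BQP}\subseteq\mathsf{AM}\cap\mathsf{coAM}$, also for promise problems.

The conclusion says that every quantum computation has a two-message classical proof, sound against unbounded provers. This is considered unlikely: relative to an oracle, $\mathsf{BQP}$ is not even contained in $\mathsf{PH}$ [14].

In the proof, the prover sends one surrogate for each time step. It imitates the interference of the current state with a uniform superposition, so the bias of one output bit is proportional to the amplitude. Each gate then becomes a claim that two classical generators are statistically close. The details are in Appendix E.

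## V. Implications for QML

**Loss functions.** Ref. [1] shows that the squared distance and the maximum mean discrepancy concentrate for an idealized model of anticoncentrated outputs. Theorem 2(a) applies to actual cubic IQP circuits and to every loss that a polynomial-size classical circuit computes from samples. This includes learned kernels and adversarial discriminators tailored to the target. No such loss separates a perfect model from uniform noise, because the data can be hard-wired into the test.

**Hidden qubits.** Ref. [1] asks whether IQP models with ancillary qubits remain hard under the original assumptions. For the random cubic ensemble, the answer depends on how many qubits are discarded.

**Corollary 1 (Hidden qubits).** Discard $m<n$ fixed output qubits of a random cubic IQP circuit. The average distance of the remaining distribution from uniform is $\Theta(2^{-m/2})$. Under the standard assumptions, for $m=O(\log n)$ and large $n\in I$, the best polynomial-size generator has average error $\Omega(2^{-m/2})$.

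Hardness at inverse-polynomial error thus holds for $m=O(\log n)$ and fails for $m=\omega(\log n)$.

**Learning separations.** The distributions used to prove Theorem 3 have collision probability within a constant factor of uniform. Append to each sample a random index $i$ and the $i$-th bit of the circuit description. This doubles that factor, and polynomially many samples now reveal the circuit. We obtain an anticoncentrated class that is classically trainable and quantumly deployable. Unless $\mathsf{BQP}\subseteq\mathsf{AM}$, no learner can output classical generators of size $\mathrm{poly}(|C|/\delta)$ for it.

This class is artificial, but it shows that flatness alone does not prevent a learning advantage. The corresponding separation in [5] uses a single uniformly generated target, and needs the stronger assumption of average-case hardness against $\mathsf P^{\mathsf{NP}}/\mathrm{poly}$.

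## VI. Conclusion

For sparse circuits, a surrogate always exists, even when it is hard to find. For the standard random ensembles, the conjectures that make a surrogate hard to find also imply that none exists. Their sampling advantage therefore persists against trained classical models.

The results have limits. They are conditional, and they concern infinitely many sizes rather than all large ones. For RQC and Ising circuits, we obtain hardness only at inverse-polynomial error and for an inverse-polynomial fraction of circuits. For RQC, the hard circuits may be a prefix of the architecture. Extending Theorem 2 to these ensembles remains open, and we have not treated boson sampling or quantum discriminators.

## Appendix A: Preliminaries

Numbers are stored with polynomially many bits. We suppress exponentially small rounding errors.

**Fact 1 (Stockmeyer [15]).** Consider a sum of exponentially many nonnegative terms, each computable in polynomial time. It can be approximated to relative error $\eta$, with overhead $\mathrm{poly}(1/\eta)$, by a randomized algorithm with an $\mathsf{NP}$ oracle or by a deterministic algorithm with a $\Sigma_2^{\mathsf P}$ oracle. Both statements relativize.

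After amplifying and fixing the coins, every generator $q$ of size $s$ yields an NP-circuit $\tilde q$ of size $\mathrm{poly}(s/\eta)$ with $|\tilde q(x)-q(x)|\le\eta q(x)$ for all $x$. Hence an ensemble that admits surrogates has succinct probabilities: use $\tilde q$ when a surrogate exists, and $0$ otherwise.

Let $h^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. Then $h$ is a metric and $h^2\le d_{\rm TV}\le\sqrt2\,h$.

**Fact 2 (Closeness test at level $\eta$).** For generators $P,Q$ and $\eta\le1/100$, there is an $\mathsf{AM}$ protocol, polynomial in their sizes and in $1/\eta$, that accepts if $h^2(P,Q)\le\eta$ and rejects if $h^2(P,Q)\ge100\eta$.

Indeed, $\lfloor1/(20\eta)\rfloor$ independent copies have total variation distance below $1/3$ in the first case and above $2/3$ in the second. This promise problem lies in $\mathsf{SZK}$ [16], which is contained in $\mathsf{AM}\cap\mathsf{coAM}$ [17].

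## Appendix B: From coherences to wave functions

### 1. Proof of Proposition 1

For each block $B$, choose $a$ such that $aa^\dagger$ is closest to $\tilde\rho_t(B)$ in Frobenius norm. With $v=\psi_{t-1}|_B$,
$$\min_{|\omega|=1}\|\omega a-v\|^2=\|a\|^2+\|v\|^2-2|a^\dagger v|\le\|aa^\dagger-vv^\dagger\|_1\le2\sqrt2\,\|\tilde\rho_t(B)-\rho_t(B)\|_F .$$
The first inequality holds because the trace norm equals $\big((\|a\|^2+\|v\|^2)^2-4|a^\dagger v|^2\big)^{1/2}$. The second uses that the rank is at most two, together with the choice of $a$.

Assemble these vectors into $a_t\in\mathbb C^N$ and put $b_t=U_ta_t$. Small NP-circuits compute both. There are unknown phases $\omega_t(x)$, constant on blocks, such that
$$\|\omega_ta_t-\psi_{t-1}\|=\|\omega_tb_t-\psi_t\|\le\eta:=\sqrt{3\delta}.\tag{B1}$$
Products and absolute values of vectors are taken entrywise.

Let $\operatorname{sgn}w=w/|w|$, with $\operatorname{sgn}0=1$. Define random phases by $S_0\equiv1$ and
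$$S_t(x)=\operatorname{sgn}b_t(x)\;\overline{\operatorname{sgn}a_t(y)}\;S_{t-1}(y).$$
Here $y$ is drawn from the block of $x$ with probability proportional to $|a_t(y)|^2$, using fresh coins at each level $t$. If $a_t$ vanishes on the block, take $y=x$. Evaluating $S_t$ takes one recursive call.

For a random vector $X$, write $\|X\|_*=(\mathbb E\|X\|^2)^{1/2}$. On each block, $a_t$ and $b_t$ have equal norms. Therefore
$$\big\||b_t|S_t-\omega_tb_t\big\|_*^2=\sum_y|a_t(y)|^2\,\mathbb E\left|\overline{\operatorname{sgn}a_t(y)}\,S_{t-1}(y)-\omega_t(y)\right|^2=\big\||a_t|S_{t-1}-\omega_ta_t\big\|_*^2 .$$

Put $e_t=\big\||\psi_t|S_t-\psi_t\big\|_*$, so that $e_0=0$. By (B1), both $\big\||b_t|-|\psi_t|\big\|$ and $\big\||a_t|-|\psi_{t-1}|\big\|$ are at most $\eta$. The triangle inequality gives
$$e_t\le\big\||b_t|S_t-\omega_tb_t\big\|_*+2\eta=\big\||a_t|S_{t-1}-\omega_ta_t\big\|_*+2\eta\le e_{t-1}+4\eta .$$
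Hence $\big\||b_t|S_t-\psi_t\big\|_*\le(4t+1)\eta<9T\sqrt\delta$. Some fixed choice of the coins achieves this bound. ∎

### 2. Proof of Proposition 2

A certificate is a list of NP-circuits $\phi_1,\dots,\phi_T$ of size $S$. Set $\phi_0=\psi_0$. Each squared residual $\|\phi_t-U_t\phi_{t-1}\|^2$ is a sum of nonnegative terms computable with an $\mathsf{NP}$ oracle. By Fact 1, a deterministic check with a $\Sigma_3^{\mathsf P}$ oracle accepts if all residuals are at most $2\epsilon$, and rejects if one exceeds $3\epsilon$.

The assumed circuits pass this check. Prefix search with a $\Sigma_4^{\mathsf P}$ oracle therefore finds a list that passes. Since the $U_t$ are unitary, the residuals add, and $\|\phi_T-\psi_T\|\le3T\epsilon$. ∎

## Appendix C: Proof of Theorem 1

Assume succinct probabilities. We first construct a local sequence of polynomial length that ends in the output state, with the following property:

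(∗) For every $\delta$, NP-circuits of size $\mathrm{poly}(n/\delta)$ compute the coherences of each step with expected error $O(\delta)$. The expectation is over the quantum circuit.

### 1. Random quantum circuits

Take the gates themselves as the sequence. Fix the first $t-1$ gates, and let $p_G$ be the output distribution after a further gate $G$ on $K=K_t$. The Haar second-moment formula, as used for classical shadows [18], gives
$$\rho_t(B)=\mathbb E_G\sum_{x\in B}p_G(x)\left(5\,G^\dagger|x_K\rangle\langle x_K|G-\mathbb 1\right).$$

The matrices in parentheses have Frobenius norm below $5$. Replacing the expectation by an average over $\lceil\delta^{-2}\rceil$ independent gates causes expected error at most $5\delta\operatorname{tr}\rho_t(B)$ on each block, and hence at most $5\delta$ in total.

Each probed circuit is distributed as a random circuit with $t$ gates. Replacing each $p_G$ by its NP-circuit thus adds expected error at most $5\delta$. Fixing the best probes for each circuit proves (∗).

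### 2. IQP circuits

Let $d\in\{2,3\}$ be the degree. Call a random polynomial *typical* if, up to an additive constant, it has the law of the ensemble on its variables. The coefficient group in each degree contains the groups of higher degree. Hence a typical polynomial stays typical when we fix some variables, or add an independent polynomial with admissible coefficients.

*Coherences of a typical state.* Let $f$ be typical and $k=|K|\le d-1$. Consider the block on which the bits outside $K$ equal $x'$. After a Hadamard transform on $K$, the restriction of $\psi_f$ to this block has entries
$$c_w=2^{-k/2}\psi_{f|w}(x'),\qquad w\in\{0,1\}^K,$$
where $f|w$ sets $z_K=w$. The diagonal coherences $|c_w|^2=2^{-k}p_{f|w}(x')$ are given by probabilities of typical circuits.

For the other entries, let $\varphi$ be a uniformly random function on $\{0,1\}^K$. Its values lie in $\frac14\mathbb Z/\mathbb Z$ in the Ising case and in $\{0,\frac12\}$ in the cubic case. Each $f+\varphi(z_K)$ is typical, and
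$$2^kp_{f+\varphi}(0,x')=\Big|\sum_we^{2\pi i\varphi(w)}c_w\Big|^2 .$$
For $w\ne w'$, multiply by $e^{2\pi i(\varphi(w')-\varphi(w))}$ and average over $\varphi$. The result is $c_w\overline{c_{w'}}$ in the Ising case. It is $2c_wc_{w'}$ in the cubic case, where amplitudes are real.

Every coherence of $\psi_f$ along $K$ is therefore a fixed linear combination of $O(1)$ probabilities of typical circuits. Summing their errors over $x'$ gives expected error $O(\delta)$.

*The sequence.* Let $f_j$ be $f$ with $z_{j+1}=\dots=z_n=0$, and write $f_j=g+z_jr$ with $g=f_{j-1}$. Then
$$\psi_{f_j}=H_j\,\frac{\psi_g|0\rangle+\psi_{g+r}|1\rangle}{\sqrt2}.$$
Starting from $\psi_g|0\rangle$, apply $H_j$. Next add the monomials of $r$ one at a time, in the branch $x_j=1$. Finally apply $H_j$ again. Do this for $j=1,\dots,n$. A monomial on a set $S$ acts within blocks along $S$, and $|S|\le d-1$, so the sequence is local.

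The coherences of the first Hadamard step are given by $p_g$. Those of a middle step are half the coherences of $\psi_g$ or of $\psi_{g+r'}$, where $r'$ is a partial sum of $r$. Those of the last step are unitary conjugates of the coherences of $\psi_{f_j}$ along $\{j\}$. The polynomials $g$, $g+r'$ and $f_j$ are all typical, which proves (∗).

### 3. Estimation

Apply (∗) with error $\delta^2$ and use Markov's inequality. With probability at least $1-T\delta$, all $T$ steps have error at most $\delta$. Propositions 1 and 2 then produce $\phi_T$ with $\|\phi_T-\psi_T\|\le\xi:=27T^2\sqrt\delta$. By Cauchy–Schwarz,
$$\sum_x\big||\phi_T(x)|^2-|\psi_T(x)|^2\big|\le\xi(2+\xi).$$

To estimate $p_C(0)$, draw a uniform $x$ and absorb the bit flips $X^x$ into $C$. The resulting circuit $C'$ has the law of $C$, is independent of $x$, and satisfies $p_{C'}(x)=p_C(0)$. Run the algorithm on $C'$ and output $|\phi_T(x)|^2$. By Markov's inequality over $x$, a small enough inverse-polynomial $\delta$ solves the estimation problem.

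If that problem is $\#\mathsf P$-hard, Toda's theorem [19] gives $\mathsf{PH}\subseteq\mathsf P^{\#\mathsf P}\subseteq\mathsf{BPP}^{\Sigma_4^{\mathsf P}}$, and the hierarchy collapses. ∎

## Appendix D: Cubic IQP circuits

Let $\mathcal P_n$ be the space of polynomial functions of degree at most three on $\mathbb F_2^n$, constants included. Let $\mathcal A_n$ be the subspace of affine functions. Put
$$G(f)=N^{-1/2}\sum_z(-1)^{f(z)},\qquad \ell_x(z)=x\cdot z,$$
so that $Np_f(x)=G(f+\ell_x)^2$.

Inner products and norms refer to uniform $f\in\mathcal P_n$. The characters $\chi_\lambda(f)=(-1)^{\lambda(f)}$, for $\lambda\in\mathcal P_n^*$, form an orthonormal basis. Implicit constants may depend on a fixed integer $k\ge1$, and we take $n\ge k$.

Call $\lambda$ a *$k$-point functional* if $\lambda(f)=f(z_1)+\dots+f(z_k)$ for affinely independent points $z_i$. Define
$$W_k(f)=N^{-k/2}\sum_{(z_1,\dots,z_k)\text{ affinely independent}}(-1)^{f(z_1)+\dots+f(z_k)} .$$
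In particular, $W_2=G^2-1$.

### 1. Gaussian moments

Let $Z$ be a standard Gaussian and $\mathrm{He}_k$ the monic Hermite polynomial. The first claim below is known [20].

**Lemma 1.** The moments of $G$ converge to those of $Z$, and $\|W_k-\mathrm{He}_k(G)\|=O(N^{-1/2})$.

*Proof.* Odd moments vanish. The quantity $N^k\,\mathbb E\,G^{2k}$ counts the tuples $(z_1,\dots,z_{2k})$ on which every cubic polynomial sums to zero. For such a tuple, let
$$V=\{(a(z_1),\dots,a(z_{2k})):a\in\mathcal A_n\}.$$
There are $O(N^j)$ tuples with $\dim V=j$. Quadratic polynomials sum to zero, so $V\subseteq V^\perp$ and $j\le k$.

If $j=k$, then $V=V^\perp$. Since cubic polynomials sum to zero, $V$ is then closed under entrywise products. It is therefore spanned by the indicators of the classes of equal points. There are $k$ classes, each of even size. So the tuple consists of $k$ affinely independent points, each appearing twice. This gives $\mathbb E\,G^{2k}=(2k-1)!!+O(1/N)$.

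Define $W_k'$ like $W_k$, but summing over all tuples of distinct points. Then $N^k\|W_k'-W_k\|^2$ counts tuples as above whose halves are distinct but affinely dependent. These have $j<k$, so $\|W_k'-W_k\|^2=O(1/N)$. Finally,
$$W'_{j+1}=GW'_j-j\left(1-\tfrac{j-1}N\right)W'_{j-1},\qquad W'_0=1,\quad W'_1=G .$$
This is the Hermite recurrence up to $O(1/N)$. Since $G$ has bounded moments, $\|W_k'-\mathrm{He}_k(G)\|=O(1/N)$. ∎

### 2. A filter for $k$-point functionals

For an affine map $\pi:\mathbb F_2^n\to\mathbb F_2^r$, define $\pi_*\lambda\in\mathcal P_r^*$ by $(\pi_*\lambda)(g)=\lambda(g\circ\pi)$. The next lemma is an elementary case of the principle that random restrictions preserve high tensor rank [21].

**Lemma 2.** Fix any $\lambda\in\mathcal P_n^*$ and draw $\pi$ uniformly. With probability $1-O(2^{-\Omega(r)})$, the functional $\pi_*\lambda$ is $k$-point if and only if $\lambda$ is. The bound does not depend on $n$ or $\lambda$.

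*Proof.* The symmetric trilinear form $\Lambda(a,b,c)=\lambda(abc)$ on $\mathcal A_n$ determines $\lambda$. Let $R=\{a:\Lambda(a,\cdot,\cdot)=0\}$, and call $\dim(\mathcal A_n/R)$ the rank.

Point evaluations are exactly the linear functionals $e$ on $\mathcal A_n$ with $e(1)=1$. So $\lambda$ is $k$-point if and only if $\Lambda=\sum_{i=1}^ke_i^{\otimes3}$ for linearly independent $e_i$ with $e_i(1)=1$. In that case $R=\bigcap_i\ker e_i$ and the rank is $k$.

The coordinates of $\pi$ are $r$ independent uniform elements of $\mathcal A_n$. The form of $\pi_*\lambda$ is the pullback of $\Lambda$ under $a\mapsto a\circ\pi$.

Suppose first that the rank is at most $k$. With probability at least $1-2^{k-r}$, the induced map $\mathcal A_r\to\mathcal A_n/R$ is onto. A decomposition of $\Lambda$ then pulls back to one with independent functionals. Conversely, the functionals in a decomposition of the pullback vanish on the kernel of this map, so they descend to a decomposition of $\Lambda$. The condition $e_i(1)=1$ is preserved in both directions.

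Suppose now that the rank exceeds $k$. Then $\det[\Lambda(a_i,b_j,c_j)]_{i,j\le k+1}$ is a nonzero multilinear form in $3k+3$ arguments. At uniform arguments it is nonzero with probability at least $2^{-3k-3}$. The coordinates of $\pi$ supply $\lfloor r/(3k+3)\rfloor$ independent trials. If one succeeds, then $\pi_*\lambda$ also has rank above $k$, and neither functional is $k$-point. ∎

Call a function $F$ on $\mathcal P_n$ *$s$-succinct* if, for every $f$, an NP-circuit of size $s$ computes $a\mapsto F(f+a)$ on $\mathcal A_n$.

**Lemma 3 (Amplification).** Let $D:\mathcal P_n\to[-1,1]$ be $s$-succinct, with $\langle D,W_k\rangle\ge\gamma>0$. For every $\delta$ there is a $\mathrm{poly}(s,n,1/\gamma,1/\delta)$-succinct $F$ with $\|F-W_k\|\le\delta$.

*Proof.* For $g\in\mathcal P_r$, let $J(g)=\sum_\mu\chi_\mu(g)$, summed over the distinct $k$-point functionals on $\mathcal P_r$. Then $|J|\le2^{rk}$. For uniform $\pi$ and $g$, orthogonality of characters gives
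$$\mathbb E_{\pi,g}\,J(g)D(f+g\circ\pi)=\sum_\lambda\Pr_\pi[\pi_*\lambda\text{ is }k\text{-point}]\;\langle D,\chi_\lambda\rangle\,\chi_\lambda(f).$$
Let $\Pi$ project onto the span of the $k$-point characters. By Lemma 2 and Parseval's identity, the displayed function is within $O(2^{-\Omega(r)})$ of $\Pi D$.

Now replace $f$ by $f\circ\tau$ and average over invertible affine maps $\tau$. This averaging is an orthogonal projection. The $k$-point functionals form a single orbit, so it sends $\Pi D$ to $\beta W_k$, where
$$\beta=\langle D,W_k\rangle/\|W_k\|^2=\Omega(\gamma).$$
Thus the random function
$$Y(f)=\beta^{-1}J(g)\,D(f\circ\tau+g\circ\pi)$$
has mean within $\delta/2$ of $W_k$, for some $r=O(\log(2/\gamma\delta))$.

Since $|Y|\le2^{rk}/\beta$, an average of $M=\lceil4^{rk+1}/(\beta\delta)^2\rceil$ independent copies is within $\delta/2$ of this mean, in expected norm. Fix a good choice of the copies and call their average $F$.

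When $f$ is replaced by $f+a$, each of the $M$ arguments of $D$ moves by the affine function $a\circ\tau$. So $M$ circuits for $D$ suffice to compute $a\mapsto F(f+a)$. ∎

### 3. Proof of Theorem 2

Write $G_x=G(f+\ell_x)$, and define
$$\Gamma_k(f,s)=\max_{D\text{ a test of size}\le s}\big|\mathbb E_x\,D(x)\,\mathrm{He}_k(G_x)\big| ,$$
with $x$ uniform.

*Claim.* For every integer $c$, infinitely many $n$ satisfy $\mathbb E_f\,\Gamma_k(f,n^c)\le n^{-c}$ for all $1\le k\le c$.

Suppose instead that every large $n$ violates this for some $k\le c$. In each coset of $\mathcal A_n$, take a polynomial $f$ maximizing $\Gamma_k$. Take its optimal test $D_f$, signed so that the correlation is nonnegative. For $b\in\mathbb F_2$, set
$$D(f+\ell_x+b)=(-1)^{kb}D_f(x).$$
Then $D$ is $\mathrm{poly}(n)$-succinct. By Lemma 1, $\langle D,W_k\rangle\ge n^{-c}/2$ for large $n$. Lemmas 1 and 3 give a $\mathrm{poly}(n)$-succinct $F$ within any chosen constant of $\mathrm{He}_k(G)$.

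Let $y_0=\max_{|y|\le1}\mathrm{He}_k(y)$, and let $\theta$ rise linearly from $0$ at $y_0$ to $1$ at $y_0+1$ and be constant elsewhere. Then $\theta(\mathrm{He}_k(Z))(Z^2-1)$ is nonnegative and has positive mean. By convergence of moments and the Lipschitz property of $\theta$, we get $\langle\theta(F),W_2\rangle=\Omega(1)$.

Apply Lemma 3 to $\theta(F)$ with $k=2$. For every $\delta$, it gives a $\mathrm{poly}(n/\delta)$-succinct $F'$ with $\|F'-(G^2-1)\|\le\delta$. The circuits $P_f(x)=(1+F'(f+\ell_x))/N$ are succinct probabilities, with tables used for the finitely many small $n$. This contradicts Theorem 1 and proves the claim.

Choose increasing sizes $n_c\ge c$ satisfying the claim, and let $I=\{n_c\}$. For $n=n_c$, let $\mathcal F_n$ consist of the $f$ with $\Gamma_k(f,n^c)\le n^{-c/2}$ for all $k\le c$. Its complement has measure at most $cn^{-c/2}=n^{-\omega(1)}$. For every fixed $k\ge1$ and polynomial $s$,
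$$\Gamma_k(f,s(n))\le n^{-\omega(1)}\qquad(f\in\mathcal F_n).\tag{D1}$$

*Part (a).* For one sample, this is (D1) with $k=2$. For many samples, replace them one at a time and hard-wire the others.

*Part (b).* Take any sequence of $f\in\mathcal F_n$ and polynomial-size tests $D$ with values in $[0,1]$. Draw $x$ with weight proportional to $1+D(x)$. By (D1), all moments of $G_x$ converge to Gaussian moments. The same holds for uniform $x$. Subtracting and using the method of moments, we obtain
$$\mathbb E_x\,D(x)\varphi(G_x)=\mathbb E_xD(x)\;\mathbb E\,\varphi(Z)+o(1)\tag{D2}$$
for each continuous $\varphi$ of polynomial growth.

Let $Q=N\tilde q$, with $\tilde q$ from Fact 1 at relative error $1/n$. Then
$$1-d_{\rm TV}(p_f,q)\le\mathbb E_x\min(G_x^2,Q(x))+1/n .$$
Fix an integer $L$, and divide $[0,L]$ into intervals of length $1/L$. On each interval, round $Q$ up to the right endpoint. Where $Q>L$, bound the minimum by $G_x^2$. Apply (D2) to the indicator of each of these finitely many events. The function $\mu(y)=\mathbb E\min(Z^2,y)$ is concave and 1-Lipschitz, so Jensen's inequality gives
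$$1-d_{\rm TV}(p_f,q)\le\mathbb E_x\,\mu(Q)+\frac1L+\Pr[Q>L]+o(1)\le\mu(1)+\frac3L+o(1).$$
Let $L\to\infty$, and note that $1-\mu(1)=\mathbb E(Z^2-1)_+=\sqrt{2/(\pi e)}$. By (D2) with $D=1$, the uniform distribution attains this value.

For the second bound, let $\eta$ be any inverse polynomial. Choose an NP-circuit $Q$ with $Nq\le Q\le(1+\eta)Nq$. The function $\ln(Q+\eta)$ is bounded by $O(n)$, so part (a) applies after rescaling. With Jensen's inequality,
$$\mathbb E_{p_f}\ln(Nq)\le\mathbb E_u\ln(Q+\eta)+n^{-\omega(1)}\le2\eta+n^{-\omega(1)} .$$

*Part (c).* The distribution $w=\Phi(u)$ has a generator. Let $E=\{y:\tilde q(y)>\tilde w(y)\}$, with relative error $\eta$. Then $q(E)-w(E)\ge d_{\rm TV}(q,w)-2\eta$. By part (a), $\Phi(p_f)$ and $w$ give $E$ the same probability up to $n^{-\omega(1)}$. Hence
$$d_{\rm TV}(q,w)\le d_{\rm TV}(q,\Phi(p_f))+2\eta+n^{-\omega(1)} .$$
The triangle inequality finishes the proof, since $\eta$ is an arbitrary inverse polynomial. ∎

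### 4. Proof of Corollary 1

By Parseval's identity, the visible distribution is $2^{-m}\sum_wp_{f|w}$, where $w$ ranges over the values of the hidden variables. Its density with respect to uniform is $1+X$, where
$$X=2^{-m}\sum_w\left(G(f|w+\ell_x)^2-1\right).$$

Any eight values of a uniform cubic polynomial are independent, because the dual Reed–Muller code has distance $16$. The first four moments of $X$ are therefore those of an average of $2^m$ independent centered terms. This gives $\mathbb EX^2=\Theta(2^{-m})$ and $\mathbb EX^4=O(4^{-m})$. By Hölder's inequality,
$$\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\le\mathbb E|X|\le(\mathbb EX^2)^{1/2},$$
so $\mathbb E|X|=\Theta(2^{-m/2})$. Now apply Theorem 2(c), with $\Phi$ discarding the hidden bits. ∎

## Appendix E: Proof of Theorem 3

### 1. Setup

Take a $\mathsf{BQP}$ computation with exponentially small error, over the real gates $H$, $X$ and Toffoli [22]. Run it, flip the sign of the accepting branch, and run it backwards. This gives real states $\psi_0=|0^n\rangle,\dots,\psi_T$ with gates $U_t$, and
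$$\|\psi_0+\psi_T\|=2\sqrt{\Pr[\text{reject}]}.$$
Set $U_{T+1}=-\mathbb 1$.

For a quadratic polynomial $r$ over $\mathbb F_2$ with $r(0)=0$, let $V=H^{\otimes n}\operatorname{diag}((-1)^{r(z)})$. Put $g_t=\sqrt N\,V\psi_t$, so that $g_0\equiv1$. Below, $\|\cdot\|_p$ refers to uniform $x$.

For random $r$, the signs $(-1)^{r(z)}$ are four-wise independent up to a global sign. Hence $\mathbb E_r\|g_t\|_4^4\le3$, and some $r$ satisfies $\|g_t\|_4^4\le3T$ for all $t$.

Each gate is a real combination of at most $64$ operators $X^aZ^b$, and $V$ is a real Clifford circuit. So the orthogonal matrix $O_t=VU_tV^{-1}$ acts as
$$(O_tg)(x)=\sum_{j=1}^{64}\alpha_j(-1)^{b_j\cdot x}g(x+c_j),\qquad|\alpha_j|\le1,\tag{E1}$$
with efficiently computable $\alpha_j,b_j,c_j$.

For a distribution $Q$ on pairs $(x,\sigma)\in\{0,1\}^n\times\{\pm1\}$, define its *signed density* and its *density* by
$$a(x)=N\big(Q(x,+)-Q(x,-)\big),\qquad \varrho(x)=N\big(Q(x,+)+Q(x,-)\big).$$
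Let $\kappa=\Theta(T^{-3/2})$ be a power of two, with a small enough constant.

### 2. Protocol

Merlin sends $r$ and generators $Q_1,\dots,Q_T$. Arthur sets $Q_0=Q_{T+1}$ to output a uniform $x$ and an independent sign of mean $\kappa$. Let $a_t$ and $\varrho_t$ denote the signed density and the density of $Q_t$.

For $1\le t\le T+1$, Arthur builds a generator $R_t$ as follows.

- With probability $1/128$, it runs $Q_t$.
- With probability $|\alpha_j|/128$, it draws $(y,\sigma)$ from $Q_{t-1}$. It outputs $x=y+c_j$ with the sign $-\operatorname{sgn}(\alpha_j)(-1)^{b_j\cdot x}\sigma$.
- Otherwise it outputs a uniform pair.

The signed density of $R_t$ is $(a_t-O_ta_{t-1})/128$. If $\bar R_t$ denotes $R_t$ with the sign reversed, then
$$d_{\rm TV}(R_t,\bar R_t)=\|a_t-O_ta_{t-1}\|_1/128 .$$

Using Fact 2, Arthur runs the following closeness tests for all $t$, in parallel and with amplified confidence:

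1. the $x$-marginal of $Q_t$ against $u$, at level $4T\kappa^4$;
2. $R_t$ against $\bar R_t$, at level $\kappa^8$.

### 3. Completeness

Choose $\epsilon\le\kappa$ with $2\epsilon\sqrt{1-\epsilon^2}=\kappa$. Prepare $\sqrt{1-\epsilon^2}\,|0\rangle V\psi_0+\epsilon|1\rangle V\psi_t$, apply $H$ to the first qubit, and measure. This polynomial-size circuit has output distribution
$$P_t(x,\sigma)=\frac{\big(\sqrt{1-\epsilon^2}+\sigma\epsilon g_t(x)\big)^2}{2N}.$$
Its signed density is $\kappa g_t$, and its density is $\varrho=1+\epsilon^2(g_t^2-1)$. Its collision probability is at most $1+6\epsilon^2+3T\epsilon^4=O(1)$ times the uniform value, as used in Section V.

Merlin sends $\delta$-surrogates of the $P_t$, with $\delta=\kappa^8/10$. The $x$-marginal of $P_t$ satisfies
$$2h^2=\mathbb E(\sqrt\varrho-1)^2\le\mathbb E(\varrho-1)^2\le3T\kappa^4 .$$
The surrogate therefore has $h^2\le3T\kappa^4+2\delta$ and passes test 1.

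Also $\|a_t-\kappa g_t\|_1\le2\delta$ and $g_t=O_tg_{t-1}$ for $t\le T$. On a yes-instance, $\|g_0+g_T\|_1$ is exponentially small. Hence $d_{\rm TV}(R_t,\bar R_t)\le\kappa^8$ for all $t\le T+1$ and large inputs, and test 2 passes.

### 4. Soundness

If some test has $h^2$ at least $100$ times its level, Arthur rejects with high probability. Suppose that none does. Then test 2 gives $\|a_t-O_ta_{t-1}\|_1=O(\kappa^4)$.

Let $a_t'$ be $a_t$ clipped to $[-4,4]$. Since $|a_t|\le\varrho_t$, test 1 gives
$$\|a_t-a_t'\|_1\le\mathbb E(\varrho_t-4)_+\le4\,\mathbb E(\sqrt{\varrho_t}-1)^2=O(T\kappa^4).$$
By (E1), the residual $a_t'-O_ta_{t-1}'$ has $L^1$ norm $O(T\kappa^4)$ and $L^\infty$ norm $O(1)$. Its $L^2$ norm is therefore $O(\sqrt T\kappa^2)$.

The $O_t$ preserve the $L^2$ norm, and $a_0'=a_{T+1}'=\kappa g_0$. Adding the residuals gives
$$\kappa\,\|\psi_0+\psi_T\|=\|a'_{T+1}-O_{T+1}\cdots O_1a'_0\|_2=O(T^{3/2}\kappa^2).$$
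By the choice of $\kappa$, this means $\|\psi_0+\psi_T\|<1$, which is impossible on a no-instance.

The protocol has a constant number of public-coin rounds, so the problem is in $\mathsf{AM}$ [23]. Since $\mathsf{BQP}$ is closed under complement, it is also in $\mathsf{coAM}$. ∎
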